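# Hidden Random Walks with Binary Outputs: Observability and Finite Sample Results

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden Markov model is overcomplete if it has more states than output symbols. Sharan, Kakade, Liang and Valiant [20] gave a polynomial-time learner for such models when the transition matrix is well conditioned and each state has far fewer successors than there are symbols. They also showed that walks on random regular graphs of polynomial degree cannot be learned. This left open the case of constant degree with an alphabet smaller than the degree. We show that two symbols suffice. For a walk on a random $d$-regular graph with $n$ vertices and random binary emissions, we prove that the likelihood matrix of $O(\log n)$ consecutive outputs has least singular value at least $n^{-O(\log d)}$. As a result, the output process is learnable in polynomial time for every fixed $d\ge3$, with no condition on the least singular value of the transition matrix. If the emission probabilities have a bounded density, then for almost every holding probability in $[0,1/d]$ the graph itself can be recovered exactly in time $n^{O(\log d)}$. We also show that recovering the graph requires $n^{\Omega(\log d)}$ observations.

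## 1 Introduction

Hidden Markov models (HMMs) are a basic model of sequential data. The systems they describe often have many more internal states than observable symbols. One observation then says little about the state, and a learner must combine information across time.

Consider a walker on an unknown network in which every vertex holds a coin of unknown bias. At each step the walker tosses the local coin, reports the outcome, and moves to a random neighbor. We see only the stream of bits. We would like to predict the stream and, if possible, draw the network.

Without assumptions, learning an HMM is as hard as learning parity with noise [19]. The standard efficient methods therefore require that different distributions over states give noticeably different distributions over the next few outputs. This property is called *observability*, and it is measured by the least singular value of a likelihood matrix. With $n$ states and two symbols, at least $\log_2 n$ consecutive outputs are needed. A window of this order gives full rank for generic parameters [12], but full rank gives no bound on the number of samples.

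Polynomial bounds are known when the outputs carry more information than the walk creates. Sharan et al. [20] assume that the degree is at most a small power of the alphabet size and that the transition matrix is well conditioned. Our walker satisfies neither assumption. On a $d$-regular graph it uses about $\log_2 d$ random bits per step and reveals at most one, and its transition matrix has eigenvalues tending to zero. For random regular graphs of degree $n^{\Omega(1)}$, the same paper shows that learning is impossible. *Can a walk on a sparse random graph be learned in polynomial time when the degree exceeds the number of output symbols?*

We answer this question affirmatively. Our contributions are as follows.

- We prove an inverse-polynomial observability bound for binary outputs and every fixed degree $d\geq 3$. It holds for every nondegenerate distribution of the biases, and for every near-Ramanujan graph with few short cycles.
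- We deduce that the output process can be learned in total variation, in polynomial time, from one trajectory. This includes the simple random walk on a randomly two-colored graph.
- When the biases have a bounded density, we recover the graph exactly in time polynomial in $n^{\log d}$ and the condition number of the transition matrix. That condition number is polynomial for almost every holding probability.
- We show that the exponent $\log d$ is optimal for graph recovery, up to a constant factor.

**Notation:** We write $q=d-1$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for linear maps. The singular values of a map are $\sigma_1\ge\sigma_2\ge\cdots$. The standard basis vectors are $\delta_u$, and $\mathbf 1$ is the all-ones vector. We set $J=\mathbf 1\mathbf 1^\top/n$ and $\Pi=I-J$. *With high probability* means with probability tending to one as $n\to\infty$, with $d$ fixed.

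## 2 Related Work

Spectral methods learn HMMs whose transition and emission matrices have full rank [3, 11, 19]. This requires at least as many symbols as states. For overcomplete models, generic identifiability was established in [1, 12]. Robust and smoothed analyses [5, 6] give polynomial bounds for windows of constant length, which requires the output dimension to be polynomially large in $n$.

The closest work is that of Sharan et al. [20], described above. They also ask how far their assumptions on the transition matrix can be relaxed. We study the random graph family of their lower bound at constant degree, where neither their algorithm nor their lower bound applies to binary outputs.

Other results change the goal or the type of access. A window of length $O(\log n/\epsilon)$ suffices for average prediction error $\epsilon$ in relative entropy [21]. This does not give a polynomial-time learner for the law of a long sequence. Conditional queries allow much broader classes to be learned [13, 14]. Cheng [8] recently learned random deterministic automata in polynomial time. In that problem the letters that drive the walk are observed, whereas here they are hidden. In reinforcement learning, a lower bound on the singular value that we study is assumed under the name *multi-step weak revealing* [15].

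Our proof uses several known tools. These are the Chebyshev recurrence for non-backtracking walks [2], trace computations on graphs with at most one cycle per neighborhood [7, 18], decoupling by random partitions [9], and the matrix Bernstein inequality [22]. Our algorithms are variants of those in [3, 11, 19]. The main new ingredient is an exact identity that pairs observable operators with unobservable non-backtracking ones.

## 3 Observability with Binary Outputs

Let $G$ be a simple $d$-regular graph on $[n]$ with adjacency matrix $A$, where $d\ge3$. Fix a holding probability $a\in[0,1/d]$. The hidden chain $(X_t)$ is stationary, with transition matrix
$$T=aI+(1-a)A/d .$$
The case $a=0$ is the simple random walk.

Fix a distribution $\nu$ on $[0,1]$ that is not a point mass. Each vertex $u$ independently receives a bias $\theta_u\sim\nu$. Given the chain, the outputs $Y_t\sim\mathrm{Bernoulli}(\theta_{X_t})$ are independent. Taking $\nu$ uniform on $[0,1]$ gives a uniformly random emission matrix. Taking $\nu$ uniform on $\{0,1\}$ gives a random two-coloring.

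We need the following properties of the graph.

**Assumption 1 (Locally sparse expander).** Let $\varrho=\lfloor\frac15\log_q n\rfloor$.

1. $\|A\Pi\|\le2\sqrt q+o(1)$.
2. Every ball of radius $\varrho$ contains at most one cycle.
3. For every $t\le\varrho$, there are at most $q^t\log^2n$ cycles of length at most $t$.

A uniformly random $d$-regular graph satisfies Assumption 1 with high probability. Part 1 is Friedman's theorem [10], and part 2 is Lemma 2.1 of [16]. The expected number of cycles of length at most $t\le\varrho$ is $O(q^t)$, so part 3 follows from Markov's inequality and a union bound.

Define the $n\times2^L$ likelihood matrix
$$\Psi(u,y)=\mathbb P\big((Y_0,\dots,Y_{L-1})=y\mid X_0=u\big).$$

**Theorem 1 (Observability).** *There are constants $C_1,C_2$, depending only on $\nu$, with the following property. Let $G$ satisfy Assumption 1, let $a\in[0,1/d]$, and let $L=\lceil C_1\log n\rceil$. Then, with high probability over the biases,*
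$$\|x^\top\Psi\|\ge n^{-C_2\log d}\,\|x\|\qquad\text{for all }x\in\mathbb R^n .$$

For every $a\in[0,1/d]$, zero lies inside the limiting spectrum of $T$, by the Kesten–McKay law [17]. Hence $\sigma_n(T)\to0$, and an argument that loses a factor $\sigma_n(T)$ per output cannot prove Theorem 1.

**Proof Sketch of Theorem 1.** The complete argument is in Appendix A.

1. Write each basis vector $\delta_v$ exactly as a combination of polynomials in $T$ applied to non-backtracking spheres around $v$.
2. Turn this identity into a linear map on vertex-by-edge matrices that fixes the incidence matrix. On the left it multiplies by observable operators. On the right it multiplies by non-backtracking operators with mean-zero random weights.
3. Show that the terms in which the two sides read disjoint sets of biases have small total norm. Only the right side requires counting paths.
4. Show that the remaining terms are close to rank one after long unweighted steps are inserted.
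5. Iterate. The iterates approach a rank-one map, and this expresses every $\delta_v\delta_v^\top$ through observable operators.
6. Apply these expressions to $\mathbf 1$ to obtain an approximate right inverse of $\Psi$.

## 4 Learning with a Finite Number of Samples

The learner receives one output trajectory. It knows $n$, $d$ and the constants of Theorem 1. Probabilities in this section are over both the model and the trajectory. Constants in exponents depend only on $\nu$.

Our first result needs no further assumptions.

**Theorem 2 (Learning the process).** *In the setting of Theorem 1, let $t\ge1$ and $\epsilon\in(0,1)$. There is an algorithm that uses $\mathrm{poly}(n^{\log d},t,1/\epsilon)$ observations and time, and returns a distribution on $\{0,1\}^t$ that can be evaluated and sampled within the same time. With high probability, it is within total variation distance $\epsilon$ of the law of $t$ consecutive outputs.*

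To recover the graph, we also need distinct biases and an invertible transition matrix. The condition number enters polynomially.

**Theorem 3 (Recovering the model).** *In the setting of Theorem 1, suppose that $\nu$ has a bounded density and that $\sigma_n(T)\ge\tau$ for a given $\tau>0$. There is an algorithm that uses $\mathrm{poly}(n^{\log d},1/\tau,1/\epsilon)$ observations and time. With high probability, it returns $G$ exactly and every bias to within $\epsilon$, up to a relabeling of the vertices.*

**Corollary 1.** *Let $G$ be a uniformly random $d$-regular graph and let $\nu$ have a bounded density. For Lebesgue-almost every $a\in[0,1/d]$, the graph can be recovered up to isomorphism with high probability, using $n^{O(\log d)}$ observations and time.*

Theorems 2 and 3 and Corollary 1 are proved in Appendix F. The next result, proved in Appendix G, shows that the exponent must grow with the degree. It is a constant-degree counterpart of the lower bound of [20].

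**Theorem 4 (Lower bound).** *Let $G$ be a uniformly random $d$-regular graph and let $a\in[0,1/d]$. There is a constant $C_3$, depending only on $\nu$, such that every estimator that sees at most $n^{\frac12\log_2d-C_3}$ consecutive outputs finds the isomorphism class of $G$ with probability $o(1)$.*

In the setting of Corollary 1, the sample complexity of graph recovery is therefore $n^{\Theta(\log d)}$.

## 5 Discussion

Theorems 1 and 2 hold for every $a\in[0,1/d]$, including $a=0$. Graph recovery is less complete. At $a=0$, Theorem 3 gives polynomial time provided that $\sigma_n(A)$ is at least inverse polynomial, and we do not prove this for random regular graphs. Corollary 1 avoids the question by excluding a null set of holding probabilities. For two-colorings, we learn the process but do not recover the graph.

The constants in our exponents are large and have not been optimized. The proof also uses regularity and reversibility, through the recurrence in Lemma 1. Sparse directed graphs would need a different identity.

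## 6 Conclusion

Walks on sparse random regular graphs with random binary outputs are polynomially observable at every fixed degree. Efficient learning of overcomplete HMMs therefore requires neither an alphabet larger than the degree nor a well-conditioned transition matrix. For generic biases and holding probability, $n^{\Theta(\log d)}$ observations are necessary and sufficient to recover the hidden graph.

---

# Supplementary Material

## A Proof of Theorem 1

Let $\mu$ and $\sigma^2>0$ be the mean and variance of $\nu$. Put $b_u=\theta_u-\mu$ and $B=\mathrm{diag}(b)$. The functions
$$f(b)=b/\sigma^2,\qquad g(b)=1-b^2/\sigma^2$$
are bounded, have mean zero, and satisfy $bf(b)+g(b)=1$.

We use a large integer $K$, depending only on $\nu$, and a large absolute integer constant $\beta$. Set
$$\ell=\Big\lfloor\frac{\log_qn}{10\beta K}\Big\rfloor,\qquad m=\beta K\ell,\qquad \Lambda=q^{K\ell}.$$

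The letter $C$ denotes constants that depend only on $\nu$, and **not** on $d$, $K$ or $\beta$. We take $K$ large enough that $C\le2^K$ for each of the finitely many such constants. The exponent in $\Lambda^{O(1)}$ is always absolute and independent of $\beta$. Other $O(1)$ and $o(1)$ terms may depend on all fixed parameters. Since $\ell=\Theta(\log n)$, any factor $n^{o(1)}$ can be absorbed into $C^\ell$.

**Step 1. An exact identity.** Let $H=A/\sqrt q$ and $H'=H+cI$, where $c=\frac{ad}{(1-a)\sqrt q}\in[0,2]$. Then $H'$ is a scalar multiple of $T$.

Write $h(e)$ for the head of a directed edge $e$. Define the $dn\times dn$ matrix $S$ by $S(e,e')=q^{-1/2}$ if $e'$ leaves $h(e)$ and is not the reverse of $e$, and $S(e,e')=0$ otherwise. Let $J_E$ be the averaging projector on directed edges, and put
$$\bar S_k=(I-J_E)S^k=S^k-q^{k/2}J_E .$$

Let $\Delta$ be the $n\times dn$ matrix with $\Delta(u,e)=1$ if $u=h(e)$ and $0$ otherwise. Put $\Delta_k=\Delta(S^k)^\top$. Finally, define polynomials by $U_{-1}=0$, $U_0=1$ and $U_{k+1}(x)=xU_k(x)-U_{k-1}(x)$.

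**Lemma 1.** *(a) For $k\ge1$,*
$$H\Delta_k=\Delta_{k+1}+\Delta_{k-1}\qquad\text{and}\qquad\Delta=U_k(H)\Delta_k-U_{k-1}(H)\Delta_{k+1}.$$
*(b) Uniformly for $k\le\varrho$, both $\|U_k(H)\Pi\|$ and $\|\bar S_k\|$ are at most $n^{o(1)}$. Every entry of $\bar S_k$ has absolute value at most $3q^{-k/2}$.*

The proof is in Appendix B.

We average the second identity in (a) over $k$. Let $\alpha$ be the probability vector proportional to $(k-2K)(3K-k)$ on $2K\le k\le3K$. For the $K$ values $2K<k\le3K$, put
$$P_k=\alpha_kU_k-\alpha_{k-1}U_{k-2}.$$
Then $\sum_kP_k(H)\Delta_k=\Delta$.

On $[-2,2]$ we have $|U_k-U_{k-2}|\le2$ and $|U_{k-2}|\le k$. Also $\alpha_k\le C/K$ and $|\alpha_k-\alpha_{k-1}|\le C/K^2$. Hence $|P_k|\le C/K$ on that interval.

To control the trivial eigenvalue of $H$, define
$$\tilde P_k=P_k(H)\Pi+\alpha_kq^{-k/2}J .$$
We have $J\Delta_k=q^{k/2}J\Delta$. Together with Assumption 1(1), this gives, for large $n$,
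$$\sum_k\tilde P_k\Delta_k=\Delta,\qquad\|\tilde P_k\|\le C/K,\qquad\|H'\tilde P_k\|\le C/K.\tag{1}$$

**Step 2. A map that fixes $\Delta$.** Let $D_b,D_f,D_g$ be the diagonal matrices whose entries at $e$ are $b_{h(e)}$, $f(b_{h(e)})$ and $g(b_{h(e)})$. A *letter* consists of a value of $k$ and one of four types. Each letter has a left matrix and a right matrix:

| Type | Left matrix $W$ | Right matrix $R$ |
|---|---|---|
| 1 | $BH'\tilde P_k$ | $D_fS^{k+1}$ |
| 2 | $-c\tilde P_k$ | $D_fSD_bS^k$ |
| 3 | $-\tilde P_k$ | $D_fS^2D_bS^k$ |
| 4 | $\tilde P_k$ | $D_gS^k$ |

For an $n\times dn$ matrix $M$, let $\Xi(M)=\sum WMR^\top$, summed over the $4K$ letters. By (1), Lemma 1(a) and the relation $\Delta D_b=B\Delta$,
$$\Xi(\Delta)=B(H'\Delta_1-c\Delta_1-\Delta_2)D_f+\Delta D_g=\Delta(D_bD_f+D_g)=\Delta .$$

We give the space of these matrices the Frobenius inner product. Its coordinates are pairs $(u,e)$. Set
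$$Z=\Xi^\ell=\sum_wW_w\otimes R_w .$$
Here $w$ ranges over words of $\ell$ letters, and $W_w,R_w$ are the ordered products of the left and right matrices. By (1), $\|W_w\|\le(C/K)^\ell$ for all values of the biases.

**Step 3. Separating the two sides.** The right matrices exhibit square-root cancellation against arbitrary fixed coefficients.

**Lemma 2.** *For every word $w$, $\mathbb E\|R_w\|\le C^\ell$. For any deterministic $n\times n$ matrices $V_w$ of norm at most one,*
$$\mathbb E\Big\|\sum_wV_w\otimes R_w\Big\|\le C^\ell K^{\ell/2}.$$

The matrices $W_w$ are not independent of the $R_w$. The next lemma confines the effect of this dependence to a local operator. Let $Q_e$ project onto the pairs $(u,e')$ for which both $u$ and $h(e')$ lie within distance $10K\ell$ of $h(e)$.

**Lemma 3.** *There is an operator $Z^{\rm loc}=\sum_eZ_e$ such that, with high probability,*
$$\|Z\|\le C^\ell\qquad\text{and}\qquad\|Z-Z^{\rm loc}\|\le(C/\sqrt K)^\ell .$$
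*Each $Z_e$ depends only on the biases within distance $10K\ell$ of $h(e)$. It always satisfies $Z_e=Q_eZ_eQ_e$ and $\|Z_e\|\le\Lambda^{O(1)}$.*

Lemmas 2 and 3 are proved in Appendices C and D.

**Step 4. Averaging the local part.** Define a long unweighted step by
$$F(M)=U_m(H)\Pi M\bar S_m^\top-U_{m-1}(H)\Pi M\bar S_{m+1}^\top+JM .$$
Since $\Pi\Delta J_E=0$, Lemma 1 gives $F(\Delta)=\Delta$ and $\|F\|\le n^{o(1)}$.

Let $Q$ project onto the pairs $(u,e)$ with $\mathrm{dist}(u,h(e))\le20K\ell$, and put $F_Q=QFQ$.

**Lemma 4.** *With high probability, $F_QZ^{\rm loc}F_Q$ is within $C^\ell\Lambda^{-1}$ of an operator of rank at most one.*

The proof is in Appendix E.

Now let $\Theta=ZFZFZ$, so that $\Theta(\Delta)=\Delta$. Since $Z^{\rm loc}=QZ^{\rm loc}Q$, Lemma 3 shows that $\Theta$ is within $(C/\sqrt K)^\ell$ of
$$Z^{\rm loc}\,(F_QZ^{\rm loc}F_Q)\,Z^{\rm loc}.$$
Lemmas 3 and 4 therefore give $\sigma_1(\Theta)\le C^\ell$ and $\sigma_2(\Theta)\le(C/\sqrt K)^\ell$. As $C$ does not depend on $K$, we can fix $K$ so that, with high probability,
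$$\sigma_1(\Theta)\,\sigma_2(\Theta)\le e^{-\ell}.\tag{2}$$

**Step 5. Isolating a vertex.** A linear map multiplies the area of a parallelogram by at most the product of its top two singular values. Apply this repeatedly to the parallelogram spanned by $M$ and the fixed vector $\Delta$. By (2),
$$\mathrm{dist}\big(\Theta^j(M),\ \mathrm{span}\,\Delta\big)\le e^{-j\ell}\|M\|_F .$$

Take $j=\lceil5\ln n/\ell\rceil$. Projecting the output of $\Theta^j$ onto $\Delta$ gives a matrix $M_*$ such that, for all $M$,
$$\big\|\Theta^j(M)-\langle M_*,M\rangle\Delta\big\|_F\le n^{-5}\|M\|_F,\qquad\langle M_*,\Delta\rangle=1.\tag{3}$$
The second equation shows that some column $y=M_*\delta_{e'}$ has $\|y\|\ge1/(dn)$.

Fix a vertex $v$ and an edge $e$ with $h(e)=v$. Define an $n\times n$ matrix $\Phi$ by $\Phi x=\Theta^j(x\delta_{e'}^\top)\delta_e$. By (3), $\|\Phi-\delta_vy^\top\|\le n^{-5}$. Consequently, for large $n$,
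$$\Big\|\frac{\Phi\Phi^\top\mathbf 1}{\|y\|^2}-\delta_v\Big\|\le n^{-3}.\tag{4}$$

**Step 6. Returning to the outputs.** The right matrices enter $\Phi$ only through scalar entries. Thus $\Phi$ is a linear combination of monomials in $T$, $B$ and $J$, in which every $B$ is immediately followed by $T$. Each application of $\Theta$ contributes degree at most $(12+2\beta)K\ell$ in $T$, and $j\ell\le6\ln n$. So the degree of $\Phi\Phi^\top$ in $T$ is less than $L=\lceil C_1\log n\rceil$, for some $C_1$ depending only on $\nu$.

In each application of $\Xi$ or $F$, the coefficients of the left polynomials and the norms of the right matrices are at most $q$ to an absolute multiple of $K$ or $m$, respectively. The absolute values of the coefficients of $\Phi\Phi^\top/\|y\|^2$ therefore sum to at most $n^{C'\log d}$, where $C'$ depends only on $\nu$.

No monomial of $\Phi\Phi^\top$ has two adjacent copies of $B$. Apply one such monomial to $\mathbf 1$. If it contains $J$, the part starting at the leftmost $J$ gives $\mathbf 1$ times a scalar in $[-1,1]$. What remains has the form
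$$B^{\varepsilon_0}TB^{\varepsilon_1}\cdots TB^{\varepsilon_t}\mathbf 1,\qquad\varepsilon_i\in\{0,1\},\quad t<L .$$
Its entry at $u$ is $\mathbb E\big[\prod_i(Y_i-\mu)^{\varepsilon_i}\mid X_0=u\big]$. It therefore equals $\Psi\varphi$ for some $\varphi$ with $\|\varphi\|_\infty\le1$.

Applying (4) to every $v$ gives a $2^L\times n$ matrix $\Psi'$ with $\|\Psi\Psi'-I\|\le1/2$ and entries at most $n^{C'\log d}$ in absolute value. Hence $\|x^\top\Psi\|\ge\|x\|/(2\|\Psi'\|)\ge n^{-C_2\log d}\|x\|$ for all $x$. ∎

## B Proof of Lemma 1

(a) Column $e$ of $q^{k/2}\Delta_k$ counts the endpoints of the non-backtracking continuations of $e$ by $k$ steps. Multiplication by $A$ either extends such a path or undoes its last step. Each path of $k-1$ steps arises $q$ times in the second way. This gives the recurrence. The recurrence in turn shows that $U_k(H)\Delta_k-U_{k-1}(H)\Delta_{k+1}$ does not depend on $k\geq0$, and its value at $k=0$ is $\Delta$.

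(b) If $x=\zeta+\zeta^{-1}$, then $U_k(x)=\sum_{i=0}^k\zeta^{k-2i}$. For real $|x|\le2+o(1)$ we have $|\zeta|=1+o(1)$. So $\|U_k(H)\Pi\|\le n^{o(1)}$.

The recurrence gives $\Delta_k=U_{k-1}(H)\Delta_1-U_{k-2}(H)\Delta_0$ for $k\geq1$, so $\|\Pi\Delta_k\|\le n^{o(1)}$. Since $\Delta_k$ has constant row sums and constant column sums, $\Delta_k(I-J_E)=\Pi\Delta_k$.

Let $\mathsf R$ be the permutation matrix that reverses edges. Then $S=q^{-1/2}(\Delta^\top\Delta-I)\mathsf R$, and hence
$$\bar S_{k+1}=q^{-1/2}\big((\Pi\Delta_k)^\top\Delta-\bar S_k\big)\mathsf R .$$
Summing a geometric series gives $\|\bar S_k\|\le n^{o(1)}$.

In a graph with at most one cycle, two directed edges are joined by at most two non-backtracking paths of a given length, one for each direction around the cycle. Thus $|\bar S_k(e,e')|\le2q^{-k/2}+q^{k/2}/(dn)\le3q^{-k/2}$. ∎

## C Proof of Lemma 2

Let $r=\lceil\ln n/\ell\rceil=O(1)$. We will show that
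$$\sum_{w_1,\dots,w_{2r}}\Big|\mathbb E\,\mathrm{tr}\big(R_{w_1}R_{w_2}^\top\cdots R_{w_{2r-1}}R_{w_{2r}}^\top\big)\Big|\le n(\log n)^{O(1)}C^{r\ell}K^{r\ell},\tag{5}$$
and that each single summand is at most $n(\log n)^{O(1)}C^{r\ell}$. The trace of a product of the $V_w$ and their transposes is at most $n$ in absolute value, and $n^{1/r}\le e^\ell$. Both claims of the lemma then follow by taking $2r$-th roots.

**Expansion into paths.** A term of the trace consists of $2r$ non-backtracking paths, where consecutive paths share their first or last edge. We count the initial edge as part of a path. If the total length is $s$, the matrices $S$ contribute the weight $q^{-(s-2r)/2}$.

Each diagonal factor *marks* a vertex. Every letter begins with a *primary* mark. Letters of types 2 and 3 place a *secondary* mark one or two steps later. Consecutive primary marks on a path are between $2K+1$ and $3K+2$ steps apart.

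All mark factors have mean zero. So a term contributes only if every marked vertex is marked at least twice. The product of the mark factors is at most $C^{r\ell}$ in absolute value.

**The union graph.** Let $\Gamma$ be the undirected union of the paths. It is connected and has $O(\log n)$ edges. We claim that $|E(\Gamma)|-|V(\Gamma)|=O(1)$.

Choose a maximal set of centers at pairwise $\Gamma$-distance greater than $\varrho/4$. Their balls of radius $\lfloor\varrho/8\rfloor$ are disjoint, so there are $O(1)$ centers. Assign each vertex to a nearest center, breaking ties in a fixed order. This gives connected cells of radius at most $\varrho/4$. Two adjacent cells lie in a common ball of radius $\varrho$. By Assumption 1(2), each cell has at most one cycle, and any two cells are joined by at most two edges. The claim follows.

Call a vertex *special* if it is an endpoint of a path or has degree at least three in $\Gamma$. Every leaf of $\Gamma$ is an endpoint. So the special vertices cut $\Gamma$ into $O(1)$ *chains*, whose interior vertices have degree two. A path that enters a chain traverses all of it. The *multiplicity* of a chain, and of each of its edges, is its number of traversals.

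**Shapes.** The *shape* of a term is the isomorphism type of $\Gamma$ together with the paths, ignoring marks. There are $(\log n)^{O(1)}$ choices of $\Gamma$, since it is a subdivision of a multigraph of bounded size. Given $\Gamma$, specify each path by its length and by its edges at $O(1)$ checkpoints at most $\varrho$ steps apart. There are at most two routes between consecutive checkpoints. Hence there are $(\log n)^{O(1)}$ shapes.

Fix a contributing shape, and let
$$\chi=\sum_{e\in E(\Gamma)}\max\{\mathrm{mult}(e)-2,\,0\}.$$
A chain of multiplicity one has no marked interior vertex, so its length is $O(K)$. Therefore $s\ge2|E(\Gamma)|+\chi-O(1)$. The shape has $O(nq^{|E(\Gamma)|})$ embeddings in $G$. For each choice of the words, its total contribution is thus at most
$$O(n)\,C^{r\ell}q^{-\chi/2}.\tag{6}$$
This proves the bound on a single summand.

**Counting words.** Fix the shape and the types of all letters. There are $4^{2r\ell}$ choices of types. The words are then determined by the positions of the $2r\ell$ primary marks. Reveal these in order, path by path. Apart from the first on each path, every primary mark lies in a known window of $K$ consecutive positions.

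Call a choice *cheap* if its window lies in the interior of a chain of multiplicity two, during the second traversal of that chain. The new mark must then coincide with a mark of the first traversal. The window contains at most two such marks, so a cheap choice has at most two options.

We bound the number of other choices.

- The traversals of chains of multiplicity at least three have total length at most $3\chi$. They form $O(1)$ maximal stretches of the paths, because there are only $O(1)$ other traversals. So they carry at most $3\chi/(2K)+O(1)$ primary marks.
- All but $O(1)$ of the remaining primary marks lie in the interiors of chains of multiplicity two.
- On such a chain, each primary mark of the first traversal is within two steps of a primary mark of the second, and this correspondence is injective. So at least half of these marks, up to $O(1)$, are cheap.

Hence at most $r\ell+\chi/K+O(1)$ choices are not cheap. The number of contributing tuples of words is therefore $O(1)\,C^{r\ell}K^{r\ell+\chi/K}$. For $K\ge4$ we have $K^{\chi/K}\le q^{\chi/2}$. Multiplying by (6) and summing over shapes proves (5). ∎

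## D Proof of Lemma 3

By Lemma 2, $\mathbb E\|Z\|\le(4K)^\ell(C/K)^\ell C^\ell$. Markov's inequality gives the first bound.

**Expansion into terms.** Write $\tilde P_k=P_k(H)+c_kJ$. The entry of $Z$ in row $(u,e)$ and column $(z,e')$ is a sum of *terms*. A term is specified by:

- a word;
- for each letter, a choice of the polynomial part or the $J$ part of $\tilde P_k$;
- a sequence of vertices $u=z_1,\dots,z_{\ell+1}=z$;
- a non-backtracking path from $e$ to $e'$.

The *left marks* of a term are the $z_i$ for which letter $i$ has type 1. Its *right marks* are the marks of the path, as in Appendix C. Its value is a deterministic coefficient times the product of all mark factors.

If $t$ letters use the $J$ part, the coefficient is at most $\Lambda^{O(1)}n^{-t}$ in absolute value. It vanishes unless $\mathrm{dist}(z_i,z_{i+1})\le3K+1$ at every polynomial step.

**Decoupling.** For $p\in[0,1/2]$, build two vectors $b',b''$ independently at each vertex. With probability $p$, only $b'$ copies $b$. With probability $p$, only $b''$ copies $b$. Otherwise neither does. Values that are not copied are drawn afresh. Then $b'$ and $b''$ are independent, and each has the law of $b$. Define
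$$Z_p=\mathbb E\Big[\sum_wW_w(b')\otimes R_w(b'')\ \Big|\ b\Big].$$
Jensen's inequality and Lemma 2, applied conditionally on $b'$, give $\mathbb E\|Z_p\|\le(C/\sqrt K)^\ell$.

In each term, every distinct marked vertex contributes a factor that is affine in $p$. So $Z_p$ is a polynomial in $p$ of degree at most $D=3\ell$. Let $Z^{\rm ind}$ be the value of this polynomial at $p=1$.

Lagrange interpolation at the points $p_i=i/(2D)$, $0\le i\le D$, writes $Z^{\rm ind}$ as a linear combination of the $Z_{p_i}$. The absolute values of the coefficients sum to at most
$$\sum_{i=0}^D\frac{(2D)^D}{i!\,(D-i)!}\le(4e)^D .$$
By Markov's inequality, $\|Z^{\rm ind}\|\le(C/\sqrt K)^\ell$ with high probability.

Suppose a vertex $v$ is marked on only one side, with total factor $\phi(b_v)$. Its factor in $Z_p$ is $p\,\phi(b_v)+(1-p)\mathbb E\phi$, which equals $\phi(b_v)$ at $p=1$. So only terms in which some left mark is also a right mark contribute to $Z-Z^{\rm ind}$. Each contributes its coefficient times the difference between its original and extrapolated products of mark factors. That difference is at most $C^\ell$ in absolute value.

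**Terms containing $J$.** Group these terms by the word, the set of $t\ge1$ steps that use $J$, and the first index $i$ for which $z_i$ is a shared mark. There are $\Lambda^{O(1)}$ groups. The $J$ steps cut the sequence $(z_1,\dots,z_{\ell+1})$ into $t+1$ pieces.

Suppose that a $J$ step comes before $z_i$. Once the row $(u,e)$ is fixed, two different pieces are anchored: the first by $u$, and the one containing $z_i$ by the path from $e$. This leaves $\Lambda^{O(1)}n^{t-1}$ terms, so the absolute row sums are at most $\Lambda^{O(1)}/n$. Fixing a column anchors at least one piece, so the absolute column sums are at most $\Lambda^{O(1)}$. If no $J$ step comes before $z_i$, then one comes after it, and the same holds with rows and columns exchanged.

The norm of a matrix is at most the geometric mean of its largest absolute row sum and column sum. So all these terms together have norm at most $\Lambda^{O(1)}n^{-1/2}$. Since $n\ge\Lambda^{10\beta}$, this is at most $\Lambda^{-1}\le K^{-\ell/2}$ when $\beta$ is large.

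**The local terms.** Let $Z_e$ collect the contributions to $Z-Z^{\rm ind}$ that contain no $J$ and lie in a row of the form $(u,e)$. In such a term, the left sequence and the right path each have total length at most $4K\ell$, and they meet. So both stay within distance $8K\ell$ of $h(e)$. There are $\Lambda^{O(1)}$ such terms. This gives the stated properties of $Z_e$. ∎

## E Proof of Lemma 4

**Rows and columns of $F_Q$.** The entries of the first summand of $F$ are $(U_m(H)\Pi)(u,z)\,\bar S_m(e,e')$. Fix a row or a column of $F_Q$. The projection $Q$ allows $\Lambda^{O(1)}$ values of the free edge for each value of the free vertex. By Lemma 1(b), the sum of squares of these entries is at most $\Lambda^{O(1)}q^{-m}$.

The second summand is bounded in the same way. The third has row and column norms $n^{-1/2}$. So every row and column of $F_Q$ has norm at most $\Lambda^{O(1)-\beta/2}$. Since $Q_e$ has rank $\Lambda^{O(1)}$,
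$$\|F_QQ_e\|,\ \|Q_eF_Q\|\le\Lambda^{O(1)-\beta/2}.\tag{7}$$

**Fluctuations.** Let $N_e=F_Q(Z_e-\mathbb EZ_e)F_Q$. By (7),
$$N_eN_e^\top\preceq\Lambda^{O(1)-\beta}F_QQ_eF_Q^\top,\qquad N_e^\top N_e\preceq\Lambda^{O(1)-\beta}F_Q^\top Q_eF_Q .$$
Also $\sum_eQ_e\preceq\Lambda^{O(1)}I$. Hence $\sum_eN_eN_e^\top$ and $\sum_eN_e^\top N_e$ always have norm at most $s^2$, for some $s=\Lambda^{O(1)-\beta/2}$. In particular, $\|N_e\|\le s$.

Partition the edges into $\Lambda^{O(1)}$ classes such that heads in the same class are more than $20K\ell$ apart. Within a class, the $N_e$ are independent and centered. The matrix Bernstein inequality [22, Theorem 1.6] states that, under the bounds above, their sum has norm at least $ts$ with probability at most
$$2dn^2\exp\Big(-\frac{t^2}{2+2t/3}\Big).$$
Take $t=\log^2n$ and sum over the classes. With high probability, and for $\beta$ large,
$$\big\|F_Q(Z^{\rm loc}-\mathbb EZ^{\rm loc})F_Q\big\|\le\Lambda^{O(1)-\beta/2}\le\Lambda^{-1}.$$

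**Edges near cycles.** Call $e$ *good* if the ball of radius $20K\ell$ around $h(e)$ is a tree. By Assumption 1(3), at most $\Lambda^{O(1)}$ edges are not good. By (7), their total contribution to $F_Q(\mathbb EZ^{\rm loc})F_Q$ has norm at most $\Lambda^{O(1)-\beta}\le\Lambda^{-1}$.

**The mean at good edges.** Since $\|F_Q\|\le n^{o(1)}$, it remains to show that $\sum_{e\text{ good}}\mathbb EZ_e$ is within $C^\ell\Lambda^{-1}$ of rank at most one.

At a good edge the right path is a geodesic, so its marks are distinct. For every $p\in[0,1/2]$, the decoupled product of mark factors therefore has mean zero. The same then holds for its extrapolation to $p=1$.

The original product has nonzero mean only if every right mark is also a left mark. There are at least $\ell$ right marks and at most $\ell$ left marks. So all letters have type 1, and $(z_1,\dots,z_\ell)$ is a permutation of the right marks $(v_1,\dots,v_\ell)$. The mean of the product is then $(\mathbb E[bf(b)])^\ell=1$.

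Nonconsecutive right marks are more than $4K$ apart, while a left step has length at most $3K+1$. The permutation is therefore the identity or the reversal.

*Reversal.* Here $u=v_\ell$ and $z_\ell=h(e)$. Thus $h(e')$ is within $3K+1$ of $u$, and $z$ is within $3K+1$ of $h(e)$. So each row and column has $O(1)$ nonzero entries. For each of the $K^\ell$ words, an entry comes from at most one right path, of weight at most $q^{-K\ell}$. The entries of $H'P_k(H)$ are at most $C/K$ by (1), because they differ from those of $H'\tilde P_k$ by $O(1/n)$. This part therefore has norm at most $C^\ell\Lambda^{-1}$.

*Identity.* The polynomial $(x+c)P_k(x)$ has degree at most $k+1$, and its coefficient of $x^{k+1}$ is $\alpha_k$. Hence the entry of $H'P_k(H)$ between two marks at distance $k+1$ is $\alpha_kq^{-(k+1)/2}$. Summing over words, the entry of this part in row $(u,e)$ and column $(z,e')$ is
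$$\mathbb 1\{e\text{ good},\ u=h(e)\}\,\sum_{e''}\mathcal P^{\ell-1}(e,e'')\,\mathcal G\big(e'',(z,e')\big),$$
where
$$\mathcal P=\sum_k\alpha_k(S/\sqrt q)^{k+1},\qquad\mathcal G\big(e'',(z,e')\big)=\sum_k\big(H'P_k(H)\big)\big(h(e''),z\big)\,S^{k+1}(e'',e').$$

The matrix $\mathcal G$ has $O(1)$ bounded entries in each row and column, so $\|\mathcal G\|=O(1)$. The matrix $\mathcal P^{\ell-1}$ is a convex combination of powers $(S/\sqrt q)^t$ with $2K(\ell-1)\le t\le4K\ell$. By Lemma 1(b), it is within $n^{o(1)}\Lambda^{-1}$ of $J_E$. Replacing it by $J_E$ gives an operator of rank at most one. ∎

## F Proofs of Theorems 2 and 3 and Corollary 1

Let $\gamma=n^{-C_2\log d}$, and assume the conclusion of Theorem 1. Put $E_1=\mathrm{diag}(\theta)$, $E_0=I-E_1$, and
$$\mathcal H[M]=\Psi^\top M\Psi/n\qquad\text{for }M\in\{T,\ TE_0T,\ TE_1T,\ T^2,\ T^3\}.$$

By reversibility, the $(y,y')$ entry of $\mathcal H[M]$ is the probability of seeing $y$ reversed, then a middle block, and then $y'$. The five middle blocks are, in order: nothing, the symbol 0, the symbol 1, any one symbol, and any two symbols.

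Estimate each entry by its frequency over $N$ consecutive windows. Since $\|T\Pi\|<0.99$ for large $n$, each estimate has variance $O(L/N)$. By Markov's inequality for the squared Frobenius error, $N=\mathrm{poly}(n,1/\xi)$ suffices for all five estimates $\hat{\mathcal H}[M]$ to have operator-norm error at most $\xi$ with high probability. We symmetrize the estimates.

### F.1 Proof of Theorem 2

Write $\hat{\mathcal H}=\hat{\mathcal H}[T]$. Let $\hat{\mathcal H}^\dagger$ be its pseudoinverse after discarding singular values below $4\xi$. For strings $y$ and symbols $s$, define row vectors and scalars by
$$c_\varnothing=\mathbf 1^\top,\qquad c_{ys}=c_y\,\hat{\mathcal H}[TE_sT]\,\hat{\mathcal H}^\dagger,\qquad\hat p(y)=c_y\hat{\mathcal H}\mathbf 1 .$$

For the analysis, put $\hat x_y=c_y\Psi^\top T/n$. Its exact counterpart is defined by $x_\varnothing=\mathbf 1^\top/n$ and $x_{ys}=x_yE_sT$. The true probability of $y$ is $p(y)=x_y\mathbf 1$. Note that $\hat x_\varnothing=x_\varnothing$.

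By Theorem 1, there is a vector $c^*_{ys}$ with
$$c^*_{ys}\Psi^\top=n\hat x_yE_s,\qquad\|c^*_{ys}\|\le n\|\hat x_yE_s\|_1/\gamma .$$
Then $c^*_{ys}\mathcal H[T]=c_y\mathcal H[TE_sT]$. So $c_y\hat{\mathcal H}[TE_sT]=c^*_{ys}\hat{\mathcal H}+\zeta$ with $\|\zeta\|\le\xi(\|c_y\|+\|c^*_{ys}\|)$. The definition of $\hat{\mathcal H}^\dagger$ now gives
$$\|c_{ys}\|\le\tfrac54\|c^*_{ys}\|+\tfrac14\|c_y\|,\qquad\big\|(c_{ys}-c^*_{ys})\mathcal H[T]\big\|\le8\xi\big(\|c_y\|+\|c^*_{ys}\|\big).$$
The vector in the second bound equals $(\hat x_{ys}-\hat x_yE_sT)\Psi$. Using Theorem 1 again,
$$\|\hat x_{ys}-\hat x_yE_sT\|_1\le\frac{8\sqrt n\,\xi}{\gamma}\big(\|c_y\|+\|c^*_{ys}\|\big).$$

Let $\kappa_i=\sum_{|y|=i}\|c_y\|$ and $\eta_i=\sum_{|y|=i}\|\hat x_y-x_y\|_1$. For every row vector $x$ we have $\sum_s\|xE_sT\|_1\le\sum_s\|xE_s\|_1=\|x\|_1$. So, as long as $\eta_i\le1$,
$$\kappa_{i+1}\le\frac{5n}{2\gamma}+\frac{\kappa_i}2,\qquad\eta_{i+1}\le\eta_i+\frac{16\sqrt n\,\xi}{\gamma}\Big(\kappa_i+\frac n\gamma\Big).$$
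By induction, $\kappa_i\le2^{L/2}+5n/\gamma$ and $\eta_i\le i\,\xi\,n^{O(\log d)}$. Moreover, $\sum_{|y|=i}|\hat p(y)-p(y)|\le\eta_i+\xi2^{L/2}\kappa_i$. A choice $\xi=\epsilon t^{-2}n^{-O(\log d)}$ makes this at most $\epsilon/t$ for every $i\le t$.

The output distribution generates $s$ after $y$ with probability proportional to $\max\{\hat p(ys),0\}$, and uniformly if both values vanish. For nonzero nonnegative vectors $v,v'$,
$$\Big\|\frac v{\|v\|_1}-\frac{v'}{\|v'\|_1}\Big\|_1\le\frac{2\|v-v'\|_1}{\|v\|_1}.$$
So the total variation error of each conditional distribution, averaged over the true history, is at most $\epsilon/t$. Summing over the $t$ positions proves the theorem. ∎

### F.2 Proof of Theorem 3

Since $\nu$ has a bounded density, with high probability any two biases differ by at least $n^{-3}$.

Let $V=T\Psi/\sqrt n$, so that $\sigma_n(V)\ge\tau\gamma/\sqrt n$. We have
$$\mathcal H[T^2]=V^\top V,\qquad\mathcal H[TE_1T]=V^\top E_1V,\qquad\mathcal H[T^3]=V^\top TV .$$
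Choose $\xi$ so that $\xi':=2n\xi/(\tau\gamma)^2=\epsilon n^{-4}$.

Let the columns of $\hat W$ be the top $n$ unit eigenvectors of $\hat{\mathcal H}[T^2]$, each divided by the square root of its eigenvalue. By Weyl's inequality, $\xi\|\hat W\|^2\le\xi'$. Hence $\|(V\hat W)^\top V\hat W-I\|\le\xi'$, so $V\hat W$ is within $\xi'$ of an orthogonal matrix $\Omega$. It follows that, in operator norm,
$$\hat W^\top\hat{\mathcal H}[TE_1T]\hat W=\Omega^\top E_1\Omega+O(\xi'),\qquad\hat W^\top\hat{\mathcal H}[T^3]\hat W=\Omega^\top T\Omega+O(\xi').$$

Diagonalize the first matrix. Its eigenvalues give the biases to within $O(\xi')$. By the Davis–Kahan theorem, its unit eigenvectors are within $O(n^3\xi')$ of the vectors $\pm\Omega^\top\delta_u$.

Express the second matrix in this eigenbasis and take absolute values. This gives every entry of $T$ to within $O(1/n)$. An off-diagonal entry of $T$ is either zero or at least $1/(2d)$, so thresholding at $1/(4d)$ recovers $G$. ∎

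### F.3 Proof of Corollary 1

Fix $G$ and an eigenvalue $x$ of $A/d$. The corresponding eigenvalue of $T$ is $x+a(1-x)$. It can be smaller than $n^{-3}$ in absolute value only if $x\le1/2$, and then only for $a$ in an interval of length at most $4n^{-3}$. Hence
$$\int_0^{1/d}\mathbb P\big(\sigma_n(T)<n^{-3}\big)\,da\le4n^{-2}.$$
The right side is summable in $n$, so the integrand tends to zero for almost every $a$. Apply Theorem 3 with $\tau=n^{-3}$. ∎

## G Proof of Theorem 4

By enlarging $C_3$, we may assume that $d$ is large in terms of $\nu$. In this section $\langle x\rangle$ denotes the average of the entries of $x$, and $|x|=\|x\|/\sqrt n$.

Let $\omega=\frac12\min\{\mu,1-\mu\}>0$. With high probability, $\|T\Pi\|\le\lambda:=3/\sqrt d$ and $\langle E_s\mathbf 1\rangle\ge3\omega/2$ for both symbols $s$. Call such a model *typical*.

**Typical models forget quickly.** Let $x$ be the density, relative to the uniform distribution, of the current state given the earlier outputs. The next symbol is $s$ with probability $\langle E_sx\rangle$. The density then becomes
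$$\phi_s(x)=TE_sx/\langle E_sx\rangle .$$

On the set $\mathcal D=\{x:\langle x\rangle=1,\ |x-\mathbf 1|\le\omega/2\}$ we have $\langle E_sx\rangle\ge\omega$. Therefore, for $x,x'\in\mathcal D$,
$$|\phi_s(x)-\mathbf 1|\le\frac{2\lambda}\omega\le\frac\omega2,\qquad|\phi_s(x)-\phi_s(x')|\le\frac{3\lambda}{\omega^2}|x-x'| .$$
So the density stays in $\mathcal D$. Restarting it from $\mathbf 1$ and using only the last $w$ symbols changes each prediction by at most $(3\lambda/\omega^2)^w$.

**Few processes approximate all typical models.** Let $N$ be the number of outputs seen, and take $w=\lfloor\log_2(n/\log n)\rfloor$. Tabulate the predictions for all histories of length at most $w$, rounded to multiples of $1/(nN)$. The table defines a law on $\{0,1\}^N$. Its total variation distance from the true law is at most
$$N(3\lambda/\omega^2)^w+1/n .$$
This is $o(1)$ when $N\le n^{\frac12\log_2d-C_3}$ and $C_3>\log_2(9/\omega^2)$. The number of possible tables is at most $(nN+1)^{2^{w+1}}=e^{O(n)}$.

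**Counting graphs.** There are $n^{dn/2}e^{O(n)}$ labeled $d$-regular graphs on $[n]$ [4]. An isomorphism class contains at most $n!$ of them, so it has probability at most $p_*=n^{-(d/2-1)n}e^{O(n)}$.

Replace the true law of the data by the law of its table. This changes the success probability of an estimator by $o(1)$. Writing $[G]$ for the isomorphism class of $G$, the success probability is thus at most
$$o(1)+\sum_{\text{tables}}\mathbb E_G\,\mathbb P_{\text{table}}\big(\text{the estimator returns }[G]\big)\le o(1)+e^{O(n)}p_*=o(1).\qquad∎$$
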